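\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Causal Inference with Repeatedly Measured Hidden Mediators:\\
Bridge Functions by Design and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation and front-door effects are identified from two proxies of a hidden mediator if the proxies satisfy conditional independence and completeness conditions and a bridge function exists. We show that when the mediator can be measured repeatedly, a choice of design can replace these assumptions. We require that each unit's measurements be stationary, with averages that concentrate around the mediator at the square-root rate. Their law is otherwise unknown and may depend on the treatment and the outcome.
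(i) A random number of measurements per unit, with mean arbitrarily close to one, identifies the full-data law and gives an explicit bridge for every function of H\"older smoothness greater than one.
(ii) We determine the minimax exponent for the mediation functional under an expected budget of $N$ measurements, both over preplanned and over sequential designs. Here the treatment is binary, the outcome is bounded, the mediator has densities bounded above and below on $[0,1]^d$, and the outcome regression and treatment odds have known smoothness $\alpha$ and $\beta$. Covariates are allowed, and counted in $d$, if they are independent of the treatment. The rate $N^{-1/2}$ is attained if $\min(\alpha,\beta)>1$ and $\alpha+\beta>2+d_*/2$, where $d_*=d$ for preplanned designs and $d_*=\max(d-2,0)$ for sequential designs. It is unattainable if either inequality is strictly reversed.
(iii) In the same model, designs that measure all units equally often never attain this rate. All lower bounds hold even with known Gaussian errors.\\

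\noindent\textbf{Keywords:} Hidden Mediator; Proximal Causal Inference; Measurement Error; Experimental Design; Minimax Rate; Multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

Mediation analysis and the front-door criterion both use the value of a mediator, whereas a study usually records only a noisy measurement of it. Building on proximal causal inference \citep{miao}, \citet{ghassami} showed that two proxies can stand in for the mediator. The proxies must satisfy conditional independence restrictions, one of them must be complete for the mediator, and an integral equation of the first kind must have a solution, called a bridge function. These conditions are hard to justify in an application. The last one can fail in the simplest case: under additive Gaussian error, the conditional mean of a bounded function of a proxy is analytic in the mediator, and an outcome regression need not be.

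In this paper we ask how a mediator should be measured so that these conditions need not be assumed, and what it costs to do so. We consider mediators that can be measured again, such as the concentration of a marker in a stored specimen or the long-run mean of a daily report. The investigator decides how often each unit is measured. Measuring every unit very often removes the error, but makes the cost per unit diverge. We show that under finite smoothness conditions a bounded average cost is enough for root-$N$ inference, provided that the measurements are allocated very unequally.

Our results assume that a unit's measurements are stationary and that their averages concentrate around its mediator at the square-root rate.
(i) We give a design, with as few as $1+\lambda$ measurements per unit on average for any $\lambda>0$, that identifies the parameters of \citet{ghassami}. If the measurements are also independent and nondifferential, two batches of them satisfy the proxy and completeness conditions of that paper, and for smooth nuisance functions both bridge functions have closed forms.
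(ii) Our main result is the minimax exponent for the mediation functional, where the infimum runs over estimators and designs with a given expected number of measurements. It covers every dimension and every pair of known H\"older exponents. It assumes a binary treatment, a bounded outcome, mediator densities bounded above and below on a cube, and either no covariates or covariates independent of the treatment. Preplanned and sequential designs can have different exponents.
(iii) In the same model, a bounded number of measurements per unit gives no polynomial rate, and equal replication never gives the root-$N$ rate.

The identification result applies a device from unbiased simulation \citep{blanchet}. Most of the work lies in estimation. For the upper bound, we split the functional into contributions from successive resolutions and give each its own sample and depth of measurement. For the lower bound, we reduce an arbitrary sequential design to an experiment in which a limited number of mediator values are revealed exactly.

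\section{Causal Models with a Repeatedly Measured Mediator}

\subsection{Notations and Parameters of Interest}

Let $A\in\{0,1\}$ be a treatment, $M\in\mathbb R^d$ a hidden mediator, $Y\in[0,1]$ an outcome and $X$ a vector of baseline covariates. Write $O=(X,A,M,Y)$. We use $|\cdot|$ for the maximum norm. For $\gamma>0$, the norm $\|f\|_{C^\gamma}$ is the largest of the supremum norms of the partial derivatives of order less than $\gamma$ and the H\"older constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of order $\lceil\gamma\rceil-1$.

\begin{assumption}[Positivity]\label{as:pos}
$0<p(A=1\mid M,X)<1$ almost surely.
\end{assumption}

Let $\mu(m,x)=E(Y\mid A=1,M=m,X=x)$. Following \citet{ghassami}, we study
\[
\psi_1=E\big[E\{\mu(M,X)\mid A=0,X\}\big],\qquad
\psi_2=E\big[A\,E\{\mu(M,X)\mid A=0,X\}\big].
\]
Under consistency and sequential exchangeability, $\psi_1=E(Y^{(1,M^{(0)})})$, which determines the natural direct and indirect effects \citep{robinsgreenland,pearl01}. The quantity $E\{(1-A)Y\}+\psi_2$ equals $E(Y^{(0)})$ in the front-door model \citep{pearl09}. In the generalized model of \citet{fulcher} it equals $E(Y^{(A,M^{(0)})})$, which determines the population intervention indirect effect. These causal assumptions are needed to interpret $\psi_1$ and $\psi_2$, and play no further role below.

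\subsection{Measurement Model}

Each unit has a sequence $W_1,W_2,\ldots\in\mathbb R^d$ of potential measurements, of which we see an initial segment. Taking a measurement does not alter $O$. Let $\bar W_k=k^{-1}(W_1+\cdots+W_k)$.

\begin{assumption}[Repeatable measurement]\label{as:meas}
$(i)$ Given $O$, the sequence $(W_k)$ is strictly stationary.
$(ii)$ For a constant $\sigma>0$ and all $k\ge1$,
$E\{\exp(\sqrt k\,|\bar W_k-M|/\sigma)\mid O\}\le2$ almost surely.
\end{assumption}

This holds for conditionally i.i.d.\ errors with mean zero and uniformly sub-exponential tails, including binary measurements with success probability $M$. It also holds for centered stationary Gaussian errors with uniformly summable autocovariances. The error law may depend on $A$ and $Y$.

The instrument need not be calibrated. If the averages concentrate around an unknown function of $(M,X)$ that is one-to-one in $M$, we may call that function the mediator, since this leaves $\psi_1$ and $\psi_2$ unchanged. The assumption does exclude a random unit-specific error that persists through all of the measurements.

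\subsection{Measurement Designs}

Units are independent and identically distributed. At each step, a \emph{sequential design} stops, or enrolls a new unit and observes its $(X,A,Y,W_1)$, or takes the next measurement of an enrolled unit. The decision may depend on all past data and on independent random numbers. A design is \emph{preplanned} if the number of units and the numbers of measurements are drawn independently of the data. It is \emph{balanced} if these numbers are deterministic and all units are measured equally often.

A design has \emph{budget} $N$ if its expected total number of measurements is at most $N$ under every law in the model. Every enrolled unit is measured at least once, so an additional fixed cost of enrollment would change only constants.

\section{Identification Using a Random Number of Measurements}
\label{sec:id}

Fix an integer $k\ge1$ and $\lambda\in(0,1]$. For each unit draw an independent variable $L$ with
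\[
p(L=l)=\pi_l:=\frac{\lambda\,2^{-l}}{l(l+1)}\quad(l\ge1),\qquad p(L=0)=1-\sum_{l\ge1}\pi_l,
\]
and take $k2^L$ measurements. The expected number is at most $k(1+\lambda)$. For $l\ge1$, let $W_l'$ and $W_l''$ be the averages of the first and second halves of $W_1,\ldots,W_{k2^l}$. For a function $f$ on $\mathbb R^d$, define
\begin{equation}\label{eq:B}
\Delta_lf=f\Big(\frac{W_l'+W_l''}2\Big)-\frac{f(W_l')+f(W_l'')}2,\qquad
Bf=f(\bar W_k)+\sum_{l\ge1}\frac{I(L=l)}{\pi_l}\,\Delta_lf.
\end{equation}
If $f$ also depends on $(x,a,y)$, these arguments are held at their observed values. Apart from the choice of $\pi_l$, this is the estimator of a function of an expectation proposed by \citet{blanchet}. It uses no knowledge of the error law.

\begin{theorem}\label{thm:id}
Let Assumption \ref{as:meas} hold, let $\gamma\in(1,2]$, and let $f$ be measurable with $\|f(\cdot,x,a,y)\|_{C^\gamma}\le1$ for all $(x,a,y)$. Then
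\[
E(Bf\mid O)=f(M,X,A,Y),\qquad \var(Bf\mid O)\le C(k^{-1}+\lambda^{-1}k^{-\gamma}),
\]
where $C$ depends only on $d$, $\gamma$ and $\sigma$. Consequently the law of $O$ is identified, and under Assumption \ref{as:pos} so are $\psi_1$ and $\psi_2$.
\end{theorem}

Identification requires no smoothness of the law of $O$. The next result connects the design to the proximal framework. Let $r^*(m,x)=p(m\mid A=0,x)/p(m\mid A=1,x)$.

\begin{corollary}\label{cor:bridge}
Let Assumptions \ref{as:pos} and \ref{as:meas} hold. Suppose also that the measurements are i.i.d.\ given $O$, with a law that depends only on $(M,X)$. Let $\mathbf W$ and $\mathbf Z$ be disjoint batches of measurements, with independent lengths drawn as above.

$(i)$ $Y\independent\mathbf Z\mid A,M,X$ and $\mathbf W\independent(A,\mathbf Z)\mid M,X$.

$(ii)$ If $g$ is square-integrable and $E\{g(M,X)\mid\mathbf Z,A=1,X\}=0$, then $g(M,X)=0$ almost surely. The same holds for $\mathbf W$.

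$(iii)$ Suppose that $\mu(\cdot,x)$ and $r^*(\cdot,x)$ extend to $\mathbb R^d$ with uniformly bounded $C^\gamma$ norms for some $\gamma>1$. Let $h=B\mu$ be computed from $\mathbf W$ and $q=Br^*$ from $\mathbf Z$. Then $h$ and $q$ are square-integrable, and
\[
E(h\mid\mathbf Z,A=1,X)=E(Y\mid\mathbf Z,A=1,X),\qquad
E(q\mid\mathbf W,A=1,X)=\frac{p(\mathbf W\mid A=0,X)}{p(\mathbf W\mid A=1,X)}.
\]
\end{corollary}

These are Assumptions 7--9 of \citet{ghassami}, obtained here as consequences of the design.

\begin{remark}
By Theorem \ref{thm:id}, applying $B$ to a smooth full-data estimating function preserves its mean. For smooth working models, the multiple robustness of the estimating functions of \citet{tchetgen} and \citet{fulcher} therefore carries over.
\end{remark}

\section{Estimation}
\label{sec:est}

The functions $\mu$ and $r^*$ are unknown, and their fine structure must be learned from the few units that are measured many times. We now determine the resulting cost. In this section there are no covariates, $M\in[0,1]^d$, and the target is
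\[
\psi=\psi_1=\int\mu(m)\,p(m\mid A=0)\,dm.
\]

\begin{assumption}\label{as:smooth}
For $a=0,1$, the measure $p(A=a,M\in dm)$ has a density $p_a$ on $[0,1]^d$ with $1/\Lambda\le p_a\le\Lambda$. Moreover, $\|\mu\|_{C^\alpha}\le\Lambda$ and $\|r\|_{C^\beta}\le\Lambda$, where $r=p_0/p_1$.
\end{assumption}

The densities themselves need not be smooth. Fix known constants $\alpha,\beta,\sigma>0$ and $\Lambda\ge3$, and let $\mathcal P$ be the set of laws satisfying Assumptions \ref{as:meas} and \ref{as:smooth}. For a class of designs, the minimax risk is
\[
\mathcal R_N=\inf\ \sup_{P\in\mathcal P}\ \{E_P(\hat\psi-\psi)^2\}^{1/2},
\]
where the infimum is over the designs in the class with budget $N$ and over all estimators. We write
\[
s=\alpha+\beta,\qquad s_-=\min(\alpha,\beta),\qquad s_+=\max(\alpha,\beta).
\]
The \emph{Gaussian submodel} consists of the laws in $\mathcal P$ for which the first coordinate of $M$ is measured with i.i.d.\ $\mathcal N(0,\sigma^2/4)$ errors independent of $O$, and the other coordinates are measured exactly. The following is our main result.

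\begin{theorem}\label{thm:main}
Let $d_*=d$ for the class of preplanned designs and $d_*=\max(d-2,0)$ for the class of sequential designs. For all $d\ge1$ and $\alpha,\beta>0$,
\begin{equation}\label{eq:T}
\mathcal R_N=N^{-s/T+o(1)},\qquad
T=\max\Big\{2s,\ \ 2s_++2,\ \ s+2+\frac{d_*}2,\ \ 2+d_*\Big\}.
\end{equation}
If
\begin{equation}\label{eq:rootN}
s_->1\qquad\text{and}\qquad s>2+d_*/2,
\end{equation}
then $\sqrt N\,\mathcal R_N$ is bounded above and away from zero as $N\to\infty$. The lower bounds hold already in the Gaussian submodel.
\end{theorem}

The design and estimator are given in Appendix \ref{app:est}. The theorem has three consequences.

First, an observed mediator allows no rate faster than $N^{-1/2}$, so under \eqref{eq:rootN} hiding the mediator costs only a constant factor. When $d\le2$ and sequential designs are allowed, \eqref{eq:rootN} says only that both functions have smoothness greater than one. The threshold for an observed mediator is $s=d/2$ \citep{robins09,liu}. There, one smooth function can compensate for an arbitrarily rough one. With a hidden mediator it cannot, because $T>2s$ whenever $s_-<1$.

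Second, in \eqref{eq:T} sequential measurement is worth two dimensions, or all of them if $d\le2$. The sequential design stops measuring a unit once its mediator is seen to lie far from a randomly chosen region. Its stopping rule uses neither $A$ nor $Y$.

Third, the exponent is the same for known, independent Gaussian errors as for unknown, serially dependent and differential errors.

\begin{theorem}\label{thm:clt}
Under \eqref{eq:rootN}, for every $P\in\mathcal P$ with $0<\psi<1$, the estimator of Appendix \ref{app:est} with budget $N$ satisfies $\sqrt N(\hat\psi-\psi)\to\mathcal N(0,V_P)$ in distribution, for some $V_P\in[0,\infty)$.
\end{theorem}

When $V_P>0$, an asymptotically valid confidence interval follows by dividing the budget equally among a fixed number (at least two) of independent runs and forming the Student interval from their estimates.

Our last result shows that unequal replication is necessary.

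\begin{theorem}\label{thm:balanced}
For every $\eta>0$ there is $c>0$ such that the following hold for all large $N$, already in the Gaussian submodel.

$(i)$ For $1\le K\le N$, the class of sequential designs that measure no unit more than $K$ times has $\mathcal R_N\ge cK^{-s/2}N^{-\eta}$.

$(ii)$ The class of balanced designs has $\mathcal R_N\ge cN^{-s/(2s+2)-\eta}$.
\end{theorem}

In particular, two measurements per unit give no polynomial rate over $\mathcal P$. As an illustration, let $d=2$ and $\alpha=\beta=5/4$. The exponent is $0$ with two measurements per unit, at most $5/14$ for balanced designs, $5/11$ for preplanned designs and $1/2$ for sequential designs.

\section{Generalization to Other Effects and to Randomized Trials with Covariates}

\begin{corollary}\label{cor:gen}
$(i)$ In the setting of Section \ref{sec:est}, Theorems \ref{thm:main} and \ref{thm:balanced} also hold for the natural indirect effect $E(Y\mid A=1)-\psi$, the natural direct effect $\psi-E(Y\mid A=0)$, the front-door functional $E\{(1-A)Y\}+p(A=1)\psi$, and the population intervention indirect effect $E(AY)-p(A=1)\psi$.

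$(ii)$ Suppose that $X\in[0,1]^{d'}$ is observed and independent of $A$, and that Assumption \ref{as:smooth} holds with $(M,X)$ in place of $M$. Then Theorems \ref{thm:main}--\ref{thm:balanced} hold for $\psi_1$, with $d+d'$ in place of $d$.
\end{corollary}

We do not determine the rate when continuous covariates enter an unknown propensity score, although Section \ref{sec:id} applies in that case. We also leave open adaptation to unknown smoothness, and the size of the factor $N^{o(1)}$ outside \eqref{eq:rootN}.

\section{Comparison with \citep{ghassami} and Other Work}

The results of \citet{ghassami} apply to two given proxies, which need not be repeatable and may affect the outcome. Ours need Assumption \ref{as:meas} and control of the measurement protocol, so neither model contains the other. Where the protocol can be chosen, our results remove the proxy independence, completeness and bridge assumptions. They also replace rate conditions on solutions of integral equations by smoothness conditions on $\mu$ and $r$ that are sharp up to the boundary. The price is that a few units are measured very many times, and Theorem \ref{thm:balanced}$(i)$ shows that this cannot be avoided.

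Later work treats the measurements as given. \citet{guo} estimate functionals when proxies identify the full law, and \citet{yadav} use a growing number of surrogates in a latent factor model. In the classical measurement error literature, Gaussian errors lead to logarithmic rates for regression \citep{fan}, and replicates are used to learn the error law \citep{delaigle}.

The closest work on design is that of \citet{wang}, who compare equal replication with sequential sampling for the mean, quantiles, maximum and trimmed mean of a distribution of latent means. Our lower bounds share with theirs the use of perturbations that Gaussian smoothing nearly erases, and our screening step is an elimination rule of the kind they use. Two recent preprints study the number of distinct replication counts needed to estimate a distribution of means \citep{counts}, and preassigned and adaptive replication in a testing problem \citep{reploss}. To our knowledge, the rates \eqref{eq:T} have not been obtained before for any causal functional.

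Several tools are borrowed. The operator \eqref{eq:B} belongs to randomized multilevel Monte Carlo \citep{mcleish,rhee,blanchet}, and the allocation of samples across resolutions follows the multilevel principle \citep{giles}. The Taylor correction with sample splitting is that of \citet{koltchinskii}. The random-sign prior follows \citet{robins09}. Moment matching under a rough design density is used by \citet{aronow} for variance estimation.

\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\appendix

\medskip
Below, $C$ denotes a finite constant that may change between occurrences. It depends only on $d,\alpha,\beta,\sigma,\Lambda$ and on a small fixed parameter $\eta$.

\section{Details Regarding the Design and the Estimator}
\label{app:est}

We first estimate $\chi=\int\mu\,r\,p_1=p(A=0)\,\psi$.

\paragraph{Local projections.}
Let $w$ be the tensor product of $d$ cardinal cubic B-splines. It is twice continuously differentiable, positive on $(0,4)^d$ and zero elsewhere. It satisfies
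\[
\sum_{c\in\mathbb Z^d}w(u-c)=1,\qquad w=\sum_{e\in\{0,\ldots,4\}^d}w_e,\qquad
w_e(u)=b_e\,w(2u-e),\qquad b_e=\prod_{i=1}^d\frac18\binom4{e_i}.
\]
The $b_e$ sum to one over each residue class modulo $2$. Let $\phi(u)$ be the vector of monomials of total degree at most $\lceil s_+\rceil$. For a weight $\omega\in\{w,w_e\}$ and a positive definite matrix $G$, put
\[
g_\omega(u,a,y)=\omega(u)\big(a\,\phi(u)\phi(u)^\top,\ ay\,\phi(u),\ (1-a)\phi(u)\big),\qquad
F(G,\zeta,\zeta')=\zeta^\top G^{-1}\zeta'.
\]
At level $j\ge0$, write $\delta=2^{-j}$ and $I_j=\{-3,\ldots,2^j-1\}^d$. These are the indices $c$ for which $w(m/\delta-c)$ is not identically zero on $[0,1]^d$. Define
\[
\theta_{jc}(\omega)=\delta^{-d}E\,g_\omega(M/\delta-c,A,Y),\qquad
\chi_j=\delta^d\sum_{c\in I_j}F\{\theta_{jc}(w)\},\qquad D_j=\chi_{j+1}-\chi_j.
\]
With $e$ ranging over $\mathcal E_{jc}=\{e:2c+e\in I_{j+1}\}$, let
\[
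g_{jc}=(g_{w_e})_e,\qquad \theta_{jc}=(\theta_{jc}(w_e))_e,\qquad
H_{jc}\{(\theta_e)_e\}=\sum_eF(\theta_e)-F\Big(\sum_e\theta_e\Big).
\]
By Lemma \ref{lem:proj}$(i)$ below, the true arguments of $F$ and $H_{jc}$ lie in known compact sets on which the matrices are positive definite. We multiply $F$ and each $H_{jc}$ by a smooth cutoff that equals one near the relevant set, and keep the same names. There are finitely many sets $\mathcal E_{jc}$, so the resulting functions have derivatives of each order bounded uniformly in $j$ and $c$.

\paragraph{Tuning parameters.}
Fix a target accuracy $\epsilon\in(0,1/2)$ and $\eta\in(0,2/(d+4)]$. Let $z=\lceil2/\eta\rceil$ and $\kappa=d-d_*\in\{0,1,2\}$. Put $\epsilon_j=\epsilon/(j+1)^2$, and let $J$ be the least $j$ with $2^{-js}\le\epsilon_j$. Then $J\le C\log(1/\epsilon)$, and $J\to\infty$ as $\epsilon\to0$. For $j<J$, set $x=\epsilon_j\delta^{-s}<1$ and
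\[
R=\begin{cases}1,&\kappa=0,\\ \max\{1,\lfloor x^{2/d}/\delta\rfloor\},&\kappa>0,\end{cases}
\qquad\rho=R^{-\kappa},\qquad
n=\bigg\lceil\frac{\delta^{2s_-}}{\rho\,\epsilon_j^2}+\frac{\delta^{-d/2}}{\sqrt\rho\,\epsilon_j}+\frac{\delta^{-d}}{\epsilon_j^\eta}\bigg\rceil.
\]
Let $\ell=C_0\log(1/\epsilon)$, for a large constant $C_0$ chosen in Lemma \ref{lem:screen}. The value of $\epsilon$ for a given budget is specified in the proof of Theorem \ref{thm:main}.

\paragraph{The estimator of $D_j$.}
For each $j<J$, we carry out the following steps independently.
\begin{enumerate}
\item Tile $\mathbb Z^d$ by cubes of $R^d$ points. In each cube, independently, draw one point uniformly and keep the points of that cube that agree with it in the first $\kappa$ coordinates. Let $\mathcal C$ be the set of kept points in $I_j$. Each index is kept with probability $\rho$, and $\mathcal C=I_j$ if $R=1$. Let $S=\bigcup_{c\in\mathcal C}\delta(c+[0,4]^d)$.
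\item Enroll groups $0,\ldots,z$ of $n$ new units each. Schedule their measurements as in Section \ref{sec:id}, with $k=4^j$ and $\lambda=1$. For unit $i$ and $c\in\mathcal C$, let $V_{ic}$ be the result of applying $B$ to each coordinate of $m\mapsto g_{jc}(m/\delta-c,A_i,Y_i)$.
\item If $R>1$, screen each unit while it is measured. For $t=0,\ldots,j$, stop after $4^t$ measurements if $\dist(\bar W_{4^t},S)>2\ell\,2^{-t}$. In that case set $V_{ic}=0$ for all $c\in\mathcal C$.
\item Let $\hat\theta_c^{\,t}$ be the sum of the $V_{ic}$ in group $t$, divided by $n\delta^d$. Put
\[
\hat H_c=\sum_{t=0}^z\frac1{t!}\nabla^tH_{jc}(\hat\theta_c^{\,0})
\big[\hat\theta_c^{\,1}-\hat\theta_c^{\,0},\ldots,\hat\theta_c^{\,t}-\hat\theta_c^{\,0}\big],
\qquad \hat D_j=\frac{\delta^d}\rho\sum_{c\in\mathcal C}\hat H_c.
\]
\end{enumerate}

\paragraph{The estimator of $\psi$.}
Enroll $\lceil\epsilon^{-2}\rceil$ further units, with $k=\lambda=1$. Estimate each $\theta_{0c}(w)$ by the sample mean of $Bg_w(\cdot-c,A,Y)$, and substitute in $F$ to obtain $\hat\chi_0$. Let $\hat p$ be the proportion of these units with $A=0$. The estimator $\hat\psi$ is the point of $[0,1]$ nearest to
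\[
\Big(\hat\chi_0+\sum_{j<J}\hat D_j\Big)\Big/\max\{\hat p,\,1/(2\Lambda)\}.
\]
When $\kappa=0$, Step 3 is never used and the design is preplanned.

\section{Proofs of the Results}

\subsection{Identification}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Condition on $O$. Put
\[
\Xi_0=\sqrt k\,|\bar W_k-M|,\qquad \Xi_l=\sqrt{k2^{l-1}}\,\max(|W_l'-M|,|W_l''-M|)\quad(l\ge1).
\]
By stationarity, $W_l'$ and $W_l''$ both have the law of $\bar W_{k2^{l-1}}$. Hence $E(e^{\Xi_l/\sigma}\mid O)\le4$ for all $l$. The linear terms cancel in a Taylor expansion about $(W_l'+W_l'')/2$, so
\begin{equation}\label{eq:Delta}
|\Delta_lf|\le C|W_l'-W_l''|^\gamma\le C(k2^l)^{-\gamma/2}\,\Xi_l^\gamma.
\end{equation}
Thus $\sum_lE(|\Delta_lf|\mid O)<\infty$. Since $L$ is independent of the unit,
\[
E(Bf\mid O)=E\{f(\bar W_k)\mid O\}+\sum_{l\ge1}E\{f(\bar W_{k2^l})-f(\bar W_{k2^{l-1}})\mid O\}=f(M).
\]
By \eqref{eq:Delta} and $\gamma>1$,
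\[
E[\{Bf-f(M)\}^2\mid O]\le\frac Ck+C\sum_{l\ge1}\pi_l^{-1}(k2^l)^{-\gamma}\le C(k^{-1}+\lambda^{-1}k^{-\gamma}).
\]
Finally, take for $f$ the product of a sine or cosine of a linear form in $m$ and a bounded function of $(x,a,y)$. The expectations of these functions are identified, and they determine the law of $O$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bridge}]
Given $(M,X)$, the variables $\mathbf W$, $\mathbf Z$ and $(A,Y)$ are mutually independent. This gives $(i)$. For $(ii)$, let $f(m,x)$ be a product as at the end of the preceding proof, and compute $Bf$ from $\mathbf Z$. Then $0=E\{Ag(M,X)Bf\}=E\{Ag(M,X)f(M,X)\}$. Hence $Ag(M,X)=0$ almost surely, and positivity gives the claim.

For $(iii)$, Theorem \ref{thm:id} gives square-integrability. Both sides of the first equation equal $E\{\mu(M,X)\mid\mathbf Z,A=1,X\}$. The left side of the second equals $E\{r^*(M,X)\mid\mathbf W,A=1,X\}$. This is the stated ratio, because $r^*$ is the likelihood ratio of $(M,\mathbf W)$ between the two arms given $X$.
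\end{proof}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:proj}
Uniformly in $P\in\mathcal P$, $j\ge0$ and $c\in I_j$, the following hold.

$(i)$ The vectors $\theta_{jc}(w)$ and $\theta_{jc}(w_e)$, $e\in\mathcal E_{jc}$, are bounded, and their matrix components have eigenvalues at least $1/C$.

$(ii)$ $|\chi_j-\chi|\le C\delta^s$, \ $|H_{jc}(\theta_{jc})|\le C\delta^s$, \ and $D_j=\delta^d\sum_{c\in I_j}H_{jc}(\theta_{jc})$.

$(iii)$ $\|\nabla H_{jc}(\theta_{jc})[g_{jc}(\cdot,a,y)]\|_{C^2}\le C\delta^{s_-}$ on $\mathbb R^d$, for all $a$ and $y$.
\end{lemma}

\begin{proof}
Let $U=\{u:\delta(u+c)\in[0,1]^d\}$. Write $\tilde\mu(u)=\mu\{\delta(u+c)\}$, and define $\tilde r$ and $\tilde p_1$ likewise. For each weight $\omega$ in $(i)$, let $\Pi_\omega$ be the measure on $U$ with density $\omega\tilde p_1$. Then
\[
\theta_{jc}(\omega)=\Big(\int\phi\phi^\top d\Pi_\omega,\ \int\phi\,\tilde\mu\,d\Pi_\omega,\ \int\phi\,\tilde r\,d\Pi_\omega\Big).
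\]
The set $U$ contains a cube of the lattice $\frac12\mathbb Z^d$ on whose interior $\omega>0$. There are finitely many such pairs of a weight and a cube, and $1/\Lambda\le\tilde p_1\le\Lambda$. This proves $(i)$.

Let $\mu_\omega$ and $r_\omega$ be the projections of $\tilde\mu$ and $\tilde r$ onto the span of $\phi$ in $L_2(\Pi_\omega)$. On $U\cap[0,4]^d$, the function $\tilde\mu$ is within $C\delta^\alpha$ of a Taylor polynomial with bounded coefficients. Projection fixes this polynomial, so by $(i)$ the coefficients of every $\mu_\omega$ are within $C\delta^\alpha$ of its coefficients. The same holds for $\tilde r$, with $\delta^\beta$. We have $F\{\theta_{jc}(\omega)\}=\int\mu_\omega r_\omega\,d\Pi_\omega$, so orthogonality gives
\begin{equation}\label{eq:prod}
\Big|\int\tilde\mu\tilde r\,d\Pi_\omega-F\{\theta_{jc}(\omega)\}\Big|
=\Big|\int(\tilde\mu-\mu_\omega)(\tilde r-r_\omega)\,d\Pi_\omega\Big|\le C\delta^s.
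\end{equation}
Summing over $c$ with $\omega=w$ and using the partition of unity gives $|\chi_j-\chi|\le C\delta^s$. The weights $w_e$ with $e\notin\mathcal E_{jc}$ vanish on $U$, so $\Pi_w=\sum_{e\in\mathcal E_{jc}}\Pi_{w_e}$. Hence \eqref{eq:prod} also bounds $H_{jc}(\theta_{jc})$.

The space of polynomials is invariant under affine changes of variable, so
\[
\delta^dF\{\theta_{jc}(w_e)\}=b_e\,(\delta/2)^dF\{\theta_{j+1,2c+e}(w)\}.
\]
If $c'=2c+e\in I_{j+1}$ then $c\in I_j$, and the $b_e$ over all such representations of $c'$ sum to one. Summing the last display over $c$ and $e$ therefore gives $\chi_{j+1}$. This completes $(ii)$.

Differentiating $F$ shows that the function in $(iii)$ is
\[
\sum_{e\in\mathcal E_{jc}}w_e\,\big\{ay(r_{w_e}-r_w)+(1-a)(\mu_{w_e}-\mu_w)-a(\mu_{w_e}r_{w_e}-\mu_wr_w)\big\}.
\]
Each polynomial in braces has coefficients bounded by $C\delta^{s_-}$, which proves $(iii)$.
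\end{proof}

\begin{lemma}\label{lem:mom}
Let $k=\delta^{-2}$ and $\lambda=1$. Suppose that $g(\cdot,a,y)$ vanishes outside $[0,4]^d$ and has $C^2$ norm at most one for all $(a,y)$. For every $q\ge1$, there is a constant $C_q$ such that $E|Bg(\cdot/\delta-c,A,Y)|^q\le C_q\delta^d$.
\end{lemma}

\begin{proof}
Let $f=g(\cdot/\delta-c,A,Y)$ and $D=\dist(M/\delta-c,[0,4]^d)$. A term of \eqref{eq:B} vanishes unless one of its evaluation points lies in the support of $f$. Since $\sqrt k=1/\delta$, the argument for \eqref{eq:Delta} gives
\[
|f(\bar W_k)|\le I(\Xi_0\ge D),\qquad|\Delta_lf|\le C2^{-l}\,\Xi_l^2\,I(\Xi_l\ge D).
\]
The exponential moment bound yields $E\{(1+\Xi_l^{2q})I(\Xi_l\ge D)\mid O\}\le C_qe^{-D/(2\sigma)}$. Also,
\[
\sum_{l\ge1}\pi_l^{1-q}2^{-lq}=\sum_{l\ge1}2^{-l}\{l(l+1)\}^{q-1}<\infty.
\]
Therefore $E|Bf|^q\le C_qEe^{-D/(2\sigma)}$. This is at most $C_q\delta^d$, because $M$ has a bounded density.
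\end{proof}

Let $\tilde D_j$ be the estimator that would be obtained by omitting Step 3.

\begin{lemma}\label{lem:mse}
For every $j<J$, $E(\tilde D_j-D_j)^2\le C\epsilon_j^2$.
\end{lemma}

\begin{proof}
Let $\nu=n\delta^d\ge\epsilon_j^{-\eta}\ge1$. Since $R\delta\le1$, at most $C(R\delta)^{-d}$ cubes of the tiling meet $I_j$. Hence $\#\mathcal C\le C\rho\,\delta^{-d}$. We first condition on $\mathcal C$. Let $\mathbf e_c=(e_c^0,\ldots,e_c^z)$, where $e_c^t=\hat\theta_c^{\,t}-\theta_{jc}$. By Theorem \ref{thm:id}, $E\mathbf e_c=0$. Lemma \ref{lem:mom} and Rosenthal's inequality give, for $q\ge2$,
\begin{equation}\label{eq:ros}
E|\mathbf e_c|^q\le C_q\nu^{-q}(\nu^{q/2}+\nu)\le C_q\nu^{-q/2}.
\end{equation}

\emph{Bias.} The groups are independent, so $E(\hat H_c\mid\hat\theta_c^{\,0})$ is the Taylor polynomial of $H_{jc}$ of order $z$ about $\hat\theta_c^{\,0}$, evaluated at $\theta_{jc}$. By \eqref{eq:ros},
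\[
|E\hat H_c-H_{jc}(\theta_{jc})|\le C\nu^{-(z+1)/2}\le C\epsilon_j.
\]

\emph{Variance.} Write
\[
\hat H_c=H_{jc}(\theta_{jc})+\nabla H_{jc}(\theta_{jc})[e_c^1]+\Omega_c(\mathbf e_c).
\]
By the definition of $\hat H_c$, the function $\Omega_c$ and its gradient vanish at zero, and its second derivatives are bounded by $C(1+|\mathbf e|)^z$. Thus $|\nabla\Omega_c(\mathbf e)|\le C(|\mathbf e|+|\mathbf e|^{z+1})$.

Replace unit $i$ by an independent copy, so that $V_{ic}$ becomes $V_{ic}'$. By Lemmas \ref{lem:proj}$(iii)$ and \ref{lem:mom}, the change in the linear term has second moment at most $C\delta^{2s_-+d}\nu^{-2}$. Let $\mathbf e_c^-$ be $\mathbf e_c$ with the summand $V_{ic}/\nu$ deleted, and let $\Upsilon=(|V_{ic}|+|V_{ic}'|)/\nu$. These two quantities are independent. Moreover $E\Upsilon^q\le C_q\delta^d\nu^{-q}$, so $\mathbf e_c^-$ also satisfies \eqref{eq:ros}. The change in $\Omega_c$ therefore has second moment at most
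\[
C\,E\big\{\Upsilon^2\big(|\mathbf e_c^-|^2+|\mathbf e_c^-|^{2z+2}+\Upsilon^2+\Upsilon^{2z+2}\big)\big\}\le C\delta^d\nu^{-3}.
\]
The operator $B$ evaluates a function at no more than four points. Hence the replacement changes $\hat H_c$ for at most $8\cdot5^d$ indices $c$, and the squared change of $\sum_c\hat H_c$ is at most $C$ times the sum of the squared changes. The Efron--Stein inequality, applied to the $(z+1)n$ units, gives
\[
\var(\tilde D_j\mid\mathcal C)\le C\,\frac{\delta^{2d}}{\rho^2}\,\#\mathcal C\,\Big(\frac{\delta^{2s_-}}\nu+\frac1{\nu^2}\Big)
\le C\Big(\frac{\delta^{2s_-}}{n\rho}+\frac1{n^2\rho\,\delta^d}\Big)\le C\epsilon_j^2.
\]

\emph{Sampling of indices.} By the two preceding bounds, $\tilde D_j$ is within $C\epsilon_j$ in $L_2$ of $\delta^d\rho^{-1}\sum_{c\in\mathcal C}H_{jc}(\theta_{jc})$. This variable has mean $D_j$, and equals $D_j$ if $R=1$. If $R>1$, Lemma \ref{lem:proj}$(ii)$ shows that it is a sum of at most $C(R\delta)^{-d}$ independent terms, each bounded by $C(R\delta)^d\delta^s$. Its variance is then at most $C(R\delta)^d\delta^{2s}\le Cx^2\delta^{2s}=C\epsilon_j^2$.
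\end{proof}

\begin{lemma}\label{lem:screen}
If $C_0$ is large enough, then with probability at least $1-\epsilon^4$ we have $\hat D_j=\tilde D_j$ for all $j<J$. Moreover, the expected number of measurements at level $j$ is at most $C(j+1)^3n\rho\,\delta^{-2}$.
\end{lemma}

\begin{proof}
Call an average of $k'$ consecutive measurements accurate if it is within $\ell/\sqrt{k'}$ of $M$. Each such average is inaccurate with probability at most $2e^{-\ell/\sigma}$. Steps 2 and 3 involve at most $J+4$ averages per unit. Both $4^J$ and the total number of units are bounded by a fixed power of $1/\epsilon$. We can therefore choose $C_0$ so that $\ell\ge1$, $4^Je^{-\ell/\sigma}\le1$, and all these averages are accurate with probability at least $1-\epsilon^4$.

On that event, a unit stopped at stage $t$ has $\dist(M,S)>\ell2^{-t}\ge\ell\delta$. The points at which $B$ would have evaluated are within $\ell\delta$ of $M$, and so lie outside $S$. The unit would thus have had $V_{ic}=0$ for all $c\in\mathcal C$ in any case. This proves the first claim.

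If $R=1$, then $\rho=1$ and a unit costs at most $2\delta^{-2}$ on average. Suppose that $R>1$. Each cube of the tiling contributes to $S$ a subset of a box with $\kappa$ sides of length $4\delta$ and $d-\kappa$ sides of length at most $4R\delta$. It follows that
\[
p\{\dist(M,S)\le y\}\le C\{y/(R\delta)\}^\kappa\qquad(y\ge\delta),
\]
the bound being trivial for $y>R\delta$. A unit passes stage $t$ only if $\dist(M,S)\le3\ell2^{-t}$ or $\bar W_{4^t}$ is inaccurate. Since $L$ is independent of the screening and $\kappa\le2$, the expected cost of a unit is at most
\[
1+C\sum_{t=0}^j4^t\Big\{\Big(\frac{\ell\,2^{-t}}{R\delta}\Big)^\kappa+e^{-\ell/\sigma}\Big\}
\le C(j+1)\,\ell^2\rho\,\delta^{-2}.
\]
Here we used $\rho\,\delta^{-2}\ge(R\delta)^{-2}\ge1$. Finally, $R>1$ implies $\epsilon\ge\epsilon_j\ge\delta^{s+d/2}$, so $\ell\le C(j+1)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
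The function $F$ is Lipschitz after the cutoff, so $\hat\chi_0$ and $\hat p$ have $L_2$ errors at most $C\epsilon$. Also $|\chi_J-\chi|\le C\epsilon_J$ and $\sum_j\epsilon_j\le2\epsilon$. By Lemma \ref{lem:mse}, the estimator without screening has $L_2$ error at most $C\epsilon$. Both estimators lie in $[0,1]$, so Lemma \ref{lem:screen} gives the same bound for $\hat\psi$.

It remains to bound the cost. For $\kappa>0$ we have $R\ge x^{2/d}/(2\delta)$. Since $x<1$ and $\kappa\le\min(d,2)$, in all cases
\[
\sqrt\rho\le2\delta^{\kappa/2}/x=2\delta^{s+\kappa/2}/\epsilon_j.
\]
Substituting in the definition of $n$ gives
\begin{equation}\label{eq:cost}
n\rho\,\delta^{-2}\le C\Big(\epsilon_j^{-2}\delta^{2s_--2}+\epsilon_j^{-2}\delta^{s-2-d_*/2}
+\epsilon_j^{-\eta}\min\big\{\epsilon_j^{-2}\delta^{2s-2-d_*},\ \delta^{-2-d}\big\}\Big).
\end{equation}
The exponents $2s_--2$, $s-2-d_*/2$ and $2s-2-d_*$ are all at least $2s-T$, which is nonpositive. Since $\epsilon_j^{1/s}<\delta\le1$, the right side of \eqref{eq:cost} is at most $C\epsilon_j^{-T/s-\eta}$. By Lemma \ref{lem:screen} and $J\le C\log(1/\epsilon)$, the total expected cost is at most $C\epsilon^{-T/s-2\eta}$. Choose $\epsilon$ to make this bound equal to $N$. As $\eta$ is arbitrarily small, $\mathcal R_N\le N^{-s/T+o(1)}$.

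Under \eqref{eq:rootN}, the first two exponents are positive and the third exceeds $2$. We bound the minimum in \eqref{eq:cost} by the geometric mean with weights $1-\eta/2$ and $\eta/2$. The last term is then at most
\[
\epsilon_j^{-2}\delta^{2-\eta(d+4)/2}\le\epsilon_j^{-2}\delta.
\]
Level $j$ therefore costs at most $C\epsilon^{-2}(j+1)^72^{-j/C}$, and the total cost is at most $C\epsilon^{-2}$. Taking $\epsilon=(C/N)^{1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take $\epsilon=(C/N)^{1/2}$ as above. By Lemma \ref{lem:screen}, we may replace $\hat D_j$ by $\tilde D_j$. Fix $j$. For small $\epsilon$ we have $j<J$ and $R=1$, and $n\epsilon^2\to\delta^{2s_-}(j+1)^4$. Then $\tilde D_j$ is a fixed smooth function of finitely many sample means, and it equals $D_j$ at their expectations. By the delta method, $(\tilde D_j-D_j)/\epsilon$ has a centered normal limit. Its variance is at most $C(j+1)^{-4}$ by Lemma \ref{lem:mse}. Likewise, $(\hat\chi_0,\hat p)$ is jointly asymptotically normal at rate $\epsilon$.

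These estimators are independent. The levels $j\ge j_0$ together contribute an error of at most $C\epsilon/j_0$ in $L_2$, and $|\chi_J-\chi|\le C\epsilon_J=o(\epsilon)$. Letting first $\epsilon\to0$ and then $j_0\to\infty$ shows that the numerator and denominator of $\hat\psi$ are jointly asymptotically normal about $\chi$ and $p(A=0)$. The two truncations are inactive with probability tending to one, and the delta method gives the result.
\end{proof}

\subsection{Lower Bounds}

The auxiliary notation of Appendix \ref{app:est} is not used in this subsection.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
\emph{Step 1: a family of laws.}
Fix $\eta\in(0,2/T)$ and an integer $q\ge4/\eta$. Let $g=\partial_1^qg_0$, where $g_0$ is smooth with compact support in $(0,1)^d$ and is scaled so that $\|g\|_\infty=1$. For an integer $1/\delta$, divide $[0,1]^d$ into cells $\delta(c+[0,1]^d)$, and put $g_c(m)=g(m/\delta-c)$.

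Let $(A,Y)$ be uniform on $\{0,1\}^2$. Given $(A,Y)=(a,y)$, let $M$ have density $1+\tau_c(a,y)g_c$ on cell $c$, where
\[
\tau_c(1,y)=t_c+u\,\xi_c(2y-1),\qquad\tau_c(0,y)=t_c+v\,\xi_c'.
\]
The parameters are $t_c\in[0,1/8]$ and $\xi_c,\xi_c'\in\{-1,1\}$. The amplitudes satisfy $0<u\le c_0\delta^\alpha$ and $0<v\le c_0\delta^\beta$, with $c_0\le1/8$, so that $|\tau_c|\le1/4$. On cell $c$,
\[
\mu=\frac12+\frac{u\,\xi_cg_c}{2(1+t_cg_c)},\qquad r=1+\frac{v\,\xi_c'g_c}{1+t_cg_c}.
\]
Assumption \ref{as:smooth} therefore holds for a small enough constant $c_0$. The measurements are those of the Gaussian submodel. They satisfy Assumption \ref{as:meas}, since $Ee^{|\zeta|/2}<2$ for a standard normal $\zeta$. As $\int g=0$,
\begin{equation}\label{eq:psi}
\psi=\frac12+\frac{uv}2\,\delta^d\sum_c\xi_c\xi_c'\,\Gamma(t_c),\qquad\Gamma(t)=\int\frac{g^2}{1+tg}.
\end{equation}

\emph{Step 2: reduction to testing.}
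We will construct two priors, indexed by $\vartheta=\pm1$, under which $\vartheta(\psi-1/2)\ge\Delta$ with probability tending to one. Abort the design if it asks for more than $N'=20N$ measurements. For a preplanned design, we do so before taking any data, and we condition on the plan in Steps 3 and 4. The design is aborted with probability at most $1/20$.

Suppose that the two resulting laws of the data are at total variation distance at most $1/2$. Then the maximal risk is at least $\Delta/4$ for large $N$. Otherwise the sign of $\hat\psi-1/2$ would give a test with each error probability at most $1/16+1/20+o(1)$, whereas the two error probabilities must sum to at least $1/2$.

\emph{Step 3: a more informative experiment.}
Let $K$ be an integer with $1\le K\le\delta^{-2}N^{-\eta}$. For each of the first $N'$ units, reveal the coarse record $\mathcal D$ consisting of $A$, $Y$, $\bar W_K$ and the cell containing $M$. Then allow at most $n=N'/K$ adaptive queries, each of which reveals the exact mediator of one unit.

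This experiment can simulate the design. Given $\bar W_K$, the first $K$ Gaussian measurements have a known law that does not depend on $O$. When the design asks for measurement $K+1$ of a unit, we query its mediator and generate the later measurements from it. This happens for at most $n$ units.

For a sequential design, call all $N'$ units \emph{eligible} for a query. For a preplanned design, the eligible units are those scheduled for more than $K$ measurements. There are at most $n$ of them, and they are fixed in advance.

We next change the law slightly to make the coarse records uninformative. Let $Q$ be the law of $(\mathcal D,M)$ when all $\tau_c=0$. On cell $c$, the true law has density $1+\tau_c(A,Y)g_c(M)$ with respect to $Q$. Replace this density by
\begin{equation}\label{eq:mod}
1+\tau_c(A,Y)\,Z,\qquad Z=g_c(M)-E_Q\{g_c(M)\mid\mathcal D\}.
\end{equation}
Here $|Z|\le2$ and $E_Q(Z\mid\mathcal D)=0$, so \eqref{eq:mod} is a probability density. Let $\varphi$ be the $\mathcal N\{0,\sigma^2/(4K)\}$ density, and let $*$ denote convolution in the first coordinate. Integrating by parts $q$ times, we bound the change in total variation for one unit by
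\[
\sum_cE_Q\big|E_Q\{g_c(M)\mid\mathcal D\}\big|=\sum_c\|g_c*\varphi\|_{L_1}
\le\delta^q\|g_0\|_{L_1}\|\varphi^{(q)}\|_{L_1}\le C(\delta\sqrt K)^q\le CN^{-2}.
\]
Over all $N'$ units the change is $o(1)$, uniformly in the parameters. We may therefore work with \eqref{eq:mod}. The law of the coarse records is now free of the parameters. Given these records and the parameters, the mediators are independent, with densities \eqref{eq:mod} relative to $Q(\cdot\mid\mathcal D)$.

For two such conditional densities with coefficients $|\tau|,|\tau'|\le1/4$, the Kullback--Leibler divergence is at most the $\chi^2$ divergence, so
\begin{equation}\label{eq:kl}
\mathrm{KL}(1+\tau Z,\ 1+\tau'Z)\le8(\tau-\tau')^2.
\end{equation}
Pinsker's inequality converts bounds on this divergence into the total variation bound of Step 2.

\emph{Step 4: the four cases.}
It suffices to treat an entry of \eqref{eq:T} that attains the maximum.

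\smallskip
$(a)$ \emph{$T=2s$.} Take $\delta=1$, $t_c=0$, $\xi_c=1$, $\xi_c'=\vartheta$, $u=c_0$ and $v=c_1n_0^{-1/2}$, where $n_0$ bounds the number of units. This case does not use Step 3. Even if all $n_0$ mediators are revealed, the divergence is at most $Cc_1^2$. For small $c_1$, equation \eqref{eq:psi} gives a risk of at least $n_0^{-1/2}/C$. Take $n_0=N'$.

\smallskip
In the other cases, set
\[
1/\delta=\lceil N^{(1+2\eta)/T}\rceil,\qquad K=\lfloor\delta^{-2}N^{-\eta}\rfloor,\qquad u=c_0\delta^\alpha,\qquad v=c_0\delta^\beta.
\]
Then $K\ge1$, $n\le CN^{1+\eta}\delta^2$ and $N^{1+\eta}\delta^T\le N^{-\eta}$. We will obtain $\Delta=\delta^s/C$ with a total variation distance tending to zero. Since $\eta$ is arbitrarily small, this proves the lower bound.

If $d_*=0$, the last two entries of \eqref{eq:T} do not exceed the second. In $(c)$ and $(d)$ we may thus assume $d_*>0$. The number $n_e$ of eligible units then satisfies, for either class of designs,
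\begin{equation}\label{eq:elig}
n_e\delta^d\le CN^{1+\eta}\delta^{2+d_*}.
\end{equation}
The number $N_c$ of eligible units in cell $c$ is binomial with parameters $n_e$ and $\delta^d$.

\smallskip
$(b)$ \emph{$T=2s_++2$.} Take $t_c=0$. Let $(\xi_c,\xi_c')=(1,\vartheta)$ for all $c$ if $\beta\ge\alpha$, and $(\xi_c,\xi_c')=(\vartheta,1)$ otherwise. The coefficients $\tau_c$ under the two hypotheses differ by at most $2c_0\delta^{s_+}$. By \eqref{eq:kl} and the chain rule, the divergence is at most $Cn\delta^{2s_+}\le CN^{-\eta}$. The separation follows from \eqref{eq:psi}.

\smallskip
$(c)$ \emph{$T=s+2+d_*/2$.} Comparison with the last entry of \eqref{eq:T} gives $s\ge d_*/2$, and so $2s+2\ge T$. Take $t_c=0$, let the $\xi_c$ be independent uniform signs, and let $\xi_c'=\vartheta\xi_c$. The separation again follows from \eqref{eq:psi}.

Condition on the coarse records. At each stage, define the following sums over the units of cell $c$ queried so far:
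\[
S_c=\sum_{A_i=1}\artanh\{u(2Y_i-1)Z_i\},\qquad S_c'=\sum_{A_i=0}\artanh(vZ_i).
\]
The rule that selects the queries contributes no parameter-dependent factor to the likelihood, which therefore factorizes over cells. The posterior mean of $\xi_c$ under prior $\vartheta$ is $\tanh(S_c+\vartheta S_c')$. Thus the next query in cell $c$ has predictive density $1+\tau Z$, where
\[
\tau=\begin{cases}u(2Y-1)\tanh(S_c+\vartheta S_c'),&A=1,\\ v\tanh(\vartheta S_c+S_c'),&A=0.\end{cases}
\]
By \eqref{eq:kl}, this query contributes at most $C\{u^2\min(1,S_c'^2)+v^2\min(1,S_c^2)\}$ to the divergence.

Work under $\vartheta=1$, and let $n_c$ be the final number of queries in cell $c$. Each increment of $S_c$ is bounded by $Cu$. Its conditional mean is bounded in absolute value by $Cu^2$, because $E_Q(Z\mid\mathcal D)=0$ and $|\tau|\le u$. Decompose $S_c$ into a martingale $S_c^{\rm m}$ and a predictable part $S_c^{\rm p}$. Since $\min(1,S_c^2)\le2(S_c^{\rm m})^2+2|S_c^{\rm p}|$, Doob's inequality gives
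\[
E\sup\min(1,S_c^2)\le Cu^2\,En_c,
\]
where the supremum is over stages. Similarly, $E\sup\min(1,S_c'^2)\le Cv^2\,En_c$. Cell $c$ is queried at most $N_c$ times, and $\sum_cn_c\le n$. The chain rule therefore bounds the conditional divergence by
\[
Cu^2v^2\sum_cN_c\,En_c\le C\delta^{2s}\,n\max_cN_c.
\]
We have $Ee^{N_c}\le\exp(2n_e\delta^d)$, so Jensen's inequality gives $E\max_cN_c\le C(n_e\delta^d+\log N)$. Averaging over the coarse records and using \eqref{eq:elig}, we bound the divergence by
\[
C(N^{1+\eta}\delta^T)^2+CN^{1+\eta}\delta^{2s+2}\log N\le CN^{-\eta}\log N.
\]

\smallskip
$(d)$ \emph{$T=2+d_*$.} Now $n_e\delta^d\le CN^{-\eta}$ by \eqref{eq:elig}. For a large fixed even integer $z$,
\[
p\big(\max_cN_c\ge z\big)\le\delta^{-d}(n_e\delta^d)^z\to0.
\]
Independently in each cell, draw $i_c$ from the binomial law with parameters $z$ and $1/2$, and an independent uniform sign $\xi_c$. Set $t_c=i_c/(8z)$ and $\xi_c'=\vartheta(-1)^{i_c}\xi_c$.

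Condition on coarse records with $\max_cN_c<z$, and reveal the mediators of all eligible units. By \eqref{eq:mod}, the likelihood of cell $c$ is a polynomial of degree less than $z$ in $(t_c,\xi_c,\xi_c')$. The prior mean of a monomial $t_c^k\xi_c^l(\xi_c')^{l'}$ can depend on $\vartheta$ only if $l$ and $l'$ are both odd. In that case it equals
\[
\vartheta\,2^{-z}\sum_{i=0}^z(-1)^i\binom zi\Big(\frac i{8z}\Big)^k=0,
\]
because $k<z$. The two conditional laws of the data therefore coincide, and the total variation distance tends to zero.

On the other hand, the mean value theorem for finite differences gives
\[
E\{\xi_c\xi_c'\Gamma(t_c)\}=\vartheta\,(16z)^{-z}\,\Gamma^{(z)}(t^*),\qquad
\Gamma^{(z)}(t^*)=z!\int\frac{g^{z+2}}{(1+t^*g)^{z+1}}>0,
\]
for some $t^*\in[0,1/8]$ that does not depend on $N$. By \eqref{eq:psi} and the law of large numbers, $\vartheta(\psi-1/2)\ge\delta^s/C$ with probability tending to one.
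\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balanced}]
For $(i)$, use Steps 1--3 of the preceding proof with the given $K$, with $1/\delta=\lceil(KN^\eta)^{1/2}\rceil$, $u=c_0\delta^\alpha$ and $v=c_0\delta^\beta$, and with the two hypotheses of case $(b)$. No query is needed, so under \eqref{eq:mod} the data have the same law under both hypotheses. The risk is at least $\delta^s/C\ge K^{-s/2}N^{-\eta s/2}/C$. Since $\eta$ is arbitrarily small, $(i)$ follows.

A balanced design with $K$ measurements per unit has at most $N/K$ units. Case $(a)$ gives a risk of at least $(K/N)^{1/2}/C$. Use this bound if $K\ge N^{1/(s+1)}$, and use $(i)$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
Each parameter in $(i)$ is an affine function of $\psi$. Its coefficients are bounded, depend only on the law of $(A,Y)$, and can be estimated at rate $N^{-1/2}$ with half of the budget. This gives the upper bounds. In the family used for the lower bounds, the law of $(A,Y)$ is fixed and the coefficient of $\psi$ has absolute value at least $1/2$.

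For $(ii)$, independence of $A$ and $X$ gives $\psi_1=E\{\mu(M,X)\mid A=0\}$. The pairs $(W_k,X)$ are measurements of $(M,X)$ that satisfy Assumption \ref{as:meas}, so the upper bounds and the normal limit apply. For the lower bounds, use the family above in dimension $d+d'$, with $X$ as the last $d'$ coordinates. These coordinates are measured exactly. They are independent of $A$, because $g$ integrates to zero in its first coordinate.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{aronow}
Aronow, P.~M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[{arXiv:2612.49824}(2027)]{reploss}
arXiv:2612.49824 (2027). Replication and adaptive sampling in tests for representation loss. Preprint.

\bibitem[{arXiv:2612.50815}(2027)]{counts}
arXiv:2612.50815 (2027). Replication counts for estimating a distribution of means. Preprint.

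\bibitem[Blanchet and Glynn(2015)]{blanchet}
Blanchet, J.~H. and Glynn, P.~W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Proceedings of the Winter Simulation Conference}, 3656--3667.

\bibitem[Delaigle et~al.(2008)]{delaigle}
Delaigle, A., Hall, P., and Meister, A. (2008). On deconvolution with repeated measurements. \emph{Annals of Statistics}, 36:665--685.

\bibitem[Fan and Truong(1993)]{fan}
Fan, J. and Truong, Y.~K. (1993). Nonparametric regression with errors in variables. \emph{Annals of Statistics}, 21:1900--1925.

\bibitem[Fulcher et~al.(2020)]{fulcher}
Fulcher, I.~R., Shpitser, I., Marealle, S., and Tchetgen Tchetgen, E.~J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. \emph{Journal of the Royal Statistical Society, Series B}, 82:199--214.

\bibitem[Ghassami et~al.(2021)]{ghassami}
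Ghassami, A., Yang, A., Shpitser, I., and Tchetgen Tchetgen, E. (2021). Causal inference with hidden mediators. arXiv:2111.02927, version of January 2023.

\bibitem[Giles(2015)]{giles}
Giles, M.~B. (2015). Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24:259--328.

\bibitem[Guo et~al.(2026)]{guo}
Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E.~L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

\bibitem[Koltchinskii and Li(2023)]{koltchinskii}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem[Liu et~al.(2017)]{liu}
Liu, L., Mukherjee, R., Newey, W.~K., and Robins, J.~M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

\bibitem[McLeish(2011)]{mcleish}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17:301--315.

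\bibitem[Miao et~al.(2018)]{miao}
Miao, W., Geng, Z., and Tchetgen Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

\bibitem[Pearl(2001)]{pearl01}
Pearl, J. (2001). Direct and indirect effects. In \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 411--420.

\bibitem[Pearl(2009)]{pearl09}
Pearl, J. (2009). \emph{Causality}. Cambridge University Press, second edition.

\bibitem[Rhee and Glynn(2015)]{rhee}
Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043.

\bibitem[Robins and Greenland(1992)]{robinsgreenland}
Robins, J.~M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3:143--155.

\bibitem[Robins et~al.(2009)]{robins09}
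Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

\bibitem[Tchetgen Tchetgen and Shpitser(2012)]{tchetgen}
Tchetgen Tchetgen, E.~J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics}, 40:1816--1845.

\bibitem[Wang et~al.(2022)]{wang}
Wang, Y., Baharav, T.~Z., Han, Y., Jiao, J., and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. In \emph{Advances in Neural Information Processing Systems}, 35. arXiv:2211.01743.

\bibitem[Yadav et~al.(2026)]{yadav}
Yadav, H., Bo, S., Ghassami, A., and Mukherjee, D. (2026). Causal mediation analysis with high-dimensional surrogates: identification, estimation and inference under latent factor models. arXiv:2611.03167.

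\end{thebibliography}
\end{document}
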